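# Signal Separation by the Nonlinear PCA Learning Rule - Convergence from Small Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Separating matrices are known to be locally stable points of the nonlinear PCA learning rule. It is shown here that the rule reaches them from suitable small initial weights, chosen with no knowledge of the mixture. The inputs are whitened mixtures of any number of independent symmetric sources with all moments finite. The on-line rule is used as it stands, with learning rates such as $c/k$. For the cubic activation function and sources of positive kurtosis, whose distributions may all differ, the rule converges to a separating matrix with probability one from almost any matrix that is scaled down sufficiently. For sigmoids of any slope and identically distributed flat sources, such as uniform ones, the same holds if the neurons have distinct slopes, or if their small initial weights have widely different magnitudes. Some restriction on the initial weights is necessary. With seven or more sources the averaged rule can have stable non-separating solutions, both for the cubic function and for a certain sigmoid with uniform sources.

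## 1 Introduction

A layer of $m$ neurons with $n\ge m$ inputs and weight matrix $\mathbf W=[\mathbf w(1)\ldots\mathbf w(m)]$ can be trained by the *Nonlinear PCA learning rule*

$$\mathbf W_{k+1}=\mathbf W_k+\mu_k[\mathbf x_k-\mathbf W_kg(\mathbf y_k)]g(\mathbf y_k)^T,\qquad \mathbf y_k=\mathbf W_k^T\mathbf x_k .\tag{1}$$

The $j$-th element of $g(\mathbf y)$ is $g_j(y_j)$, where $g_j$ is the activation function of neuron $j$. The rule was proposed by Oja, Ogawa and Wangviwattana [16]. Karhunen and Joutsensalo [10] obtained it by dropping one term from the gradient of the reconstruction error $E\{|\mathbf x-\mathbf Wg(\mathbf W^T\mathbf x)|^2\}$. We study it in the following setting.

**Assumption 1.** The inputs are $\mathbf x_k=\mathbf B\mathbf u_k$, where $\mathbf B$ is an unknown orthogonal matrix and the $\mathbf u_k$ are i.i.d. copies of a vector $\mathbf u$. The *sources* $u_1,\ldots,u_n$ are independent and symmetrically distributed, with unit variances and finite moments of all orders. The $g_j$ are odd, nondecreasing and smooth, and each of their derivatives has at most polynomial growth. The learning rates are deterministic, with $\sum\mu_k=\infty$ and $0<\mu_k\le ck^{-a}$ for some $c>0$ and $a>3/4$.

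We call $\mathbf W$ *separating* if the outputs $y_j$ are nonzero multiples of $m$ distinct sources. The kurtosis of source $i$ is $\kappa_i=E\{u_i^4\}-3$.

In the coordinates $\mathbf Z=\mathbf B^T\mathbf W$, the averaged differential equation of (1) is

$$d\mathbf Z/dt=G(\mathbf Z)-\mathbf ZH(\mathbf Z),\tag{2}$$

with $G(\mathbf Z)=E\{\mathbf u\,g(\mathbf Z^T\mathbf u)^T\}$ and $H(\mathbf Z)=E\{g(\mathbf Z^T\mathbf u)g(\mathbf Z^T\mathbf u)^T\}$. Its local behavior was analyzed by Oja [15]. For a source $u_i$, an activation function $g$ and a number $\alpha>0$, put

$$\begin{gathered}F_i=E\{u_ig(\alpha u_i)\},\quad B_i=E\{g^2(\alpha u_i)\},\quad C_i=E\{g'(\alpha u_i)\},\\ A_i=E\{u_i^2g'(\alpha u_i)\}-2\alpha E\{u_ig(\alpha u_i)g'(\alpha u_i)\}-B_i .\end{gathered}\tag{3}$$

Let $\mathbf e_i$ be the $i$-th coordinate vector. By [15], the points $\pm\alpha\mathbf e_i$ are asymptotically stable for a single neuron if

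$$F_i=\alpha B_i,\qquad A_i<0,\qquad C_i<B_i .\tag{4}$$

We then call them *stable source points*.

In blind separation one cannot start near the solution, so the question that matters is global. In the simulations of [15], with three uniform sources, all the initial values tried led to separation. A proof is hindered by the fact that (1) is not a gradient algorithm for the reconstruction error and does not keep the weights orthogonal.

Global results are classical for one-unit kurtosis rules [8] and for schemes that remove the sources one at a time by explicit deflation [4]. For equal kurtoses, the kurtosis contrast on the orthogonal group has no spurious local maxima [3], [9]. High-dimensional limits of on-line algorithms with orthonormalized weights are studied in [1], [7]. None of these results applies to the coupled neurons of (1).

Our main results are Theorems 1 and 2. Theorem 1 concerns a class of activation functions that are cubic near the origin. For sources of positive kurtosis, it shows that the local condition (4) already implies convergence to a separating matrix from small random weights. Theorem 2 concerns functions with a positive slope at the origin. It shows that the whole layer converges whenever single neurons do, provided that the small initial weights make the neurons grow at well separated times. Theorem 3 supplies the one-unit result for sigmoids and identically distributed flat sources. No assumption is made that the nonlinearity is weak or that the sources are nearly Gaussian.

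The proofs show that the layer carries out a deflation by itself. The idea that small weights lead to stepwise learning comes from work on gradient flows [14], [6], [17], [11], [20]. The closest result is that of Ge, Ren, Wang and Zhou [6] on orthogonal tensor decomposition, where the flow is modified by regularization and repeated reinitialization. The terms *active* and *dormant* are taken from Kunin et al. [11]. Here the stepwise behavior is established, through all its stages, for an unmodified stochastic rule and without the help of a cost function.

Section 2 shows by an example that global stability without any restriction is false. Section 3 states the convergence theorems, and Section 4 gives conclusions. All proofs are collected in the Appendix.

## 2 A stable mixture of seven sources: an example

**Example 1.** Let $\mathbf Q$ be the $7\times7$ circulant matrix with first row

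$$\tfrac12(-1,\ 1,\ 1,\ 0,\ 1,\ 0,\ 0).\tag{5}$$

This is a normalized weighing matrix: it is orthogonal, and its zeros form the Fano plane. If $\mathbf Z$ is a multiple of $\mathbf Q$, every output contains four sources with equal strength. Any infinitesimal rotation of $\mathbf Q$ creates nonzero elements in places where $\mathbf Q$ has zeros, and the learning rule can resist this.

**Proposition 1.** Let $m=n=7$, let the sources be identically distributed, and let all neurons have the same activation function $g$. Consider the following two cases:

(a) $g(y)=y^3$, the kurtosis satisfies $0<\kappa<36/5$, and $E\{u_i^6\}$ exceeds a bound depending only on $\kappa$;

(b) the sources are uniform and, for a sufficiently large $\ell$, $g$ is the sigmoid

$$g(y)=y\,[1+(y/\ell)^{120}]^{-1/120}.\tag{6}$$

In both cases $r\mathbf Q$ is an exponentially stable stationary point of (2) for some $r>0$. Stable non-separating points also exist for every $m=n>7$. As $n\to\infty$, they outnumber the separating stationary points by a factor of at least $n^{(6/7-o(1))n}$.

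Case (a) occurs for every $\kappa$ in the range. For instance, let $u_i^2$ have mean one and take the two values $1-\delta$ and $1+(2+\kappa)/\delta$, with $\delta$ small. The trap is created by the rule itself, since the corresponding contrast on the orthogonal group has no spurious local maxima [3], [9].

## 3 Analysis of the learning rule for small initial weights

Suppose that some neurons, called *active*, sit at stable source points $\pm\alpha_i\mathbf e_i$ on distinct axes $i\in\mathcal U$. Suppose that the other, *dormant*, neurons have very small weights. In source coordinates the bracket in (1) is then close to the vector $\tilde{\mathbf u}$ with

$$\tilde u_i=u_i-\alpha_ig(\alpha_iu_i)\quad(i\in\mathcal U),\qquad \tilde u_i=u_i\quad(i\notin\mathcal U).\tag{7}$$

The sources already found are weakened, so a dormant neuron grows in the directions of the others. Its output is then independent of the active outputs, and it can grow to full size without disturbing them. The theorems below make this precise.

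### 3.1 The multi-unit case

**Theorem 1.** In addition to Assumption 1, assume the following:

1. All neurons have the same activation function, $g(y)=\beta y^3+O(y^5)$ near zero with $\beta>0$, and
$$g(y)\le yg'(y)\le3g(y)\qquad(y>0).\tag{8}$$
2. At least $m$ sources have positive kurtosis.
3. Each source with positive kurtosis satisfies $C_i<B_i$ at the positive root $\alpha_i$ of $F_i=\alpha B_i$. (This root exists and is unique.)

Then for almost every $n\times m$ matrix $\mathbf V$, with probability one, there is an $\epsilon_0>0$ such that the algorithm (1) started from $\mathbf W_1=\epsilon\mathbf V$ converges to a separating matrix for all $0<\epsilon<\epsilon_0$.

*Note 1.* The threshold $\epsilon_0$ depends on $\mathbf V$ and on the input sequence. The limit is the same for all small $\epsilon$ and almost all input sequences. The constant $c$ in the learning rate need not be small, and no projection is needed to keep the weights bounded.

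*Note 2.* Condition 1 holds for $y^3$ and for the shrinkage functions $y-\tanh y$ and $y^3/(1+y^2)$. Condition 3 is just the local stability condition of [15].

For $g(y)=y^3$ we have $B_i=F_i/\alpha_i=\alpha_i^2E\{u_i^4\}$ and $C_i=3\alpha_i^2$. Hence $B_i-C_i=\alpha_i^2\kappa_i$, which gives

**Corollary 1.** Under Assumption 1 with $g(y)=y^3$, the conclusion of Theorem 1 holds whenever at least $m$ sources have positive kurtosis.

This includes case (a) of Proposition 1. Small random weights thus avoid all of its stable mixtures.

When $g'(0)>0$, small weights grow exponentially. Identical neurons with comparable weights then become large at nearly the same time, so the gaps between them must be provided in some other way.

**Theorem 2.** In addition to Assumption 1, assume the following:

1. Every neuron has a positive slope $\beta_j=g_j'(0)$.
2. For every $j$, and every subspace $L$ spanned by at least $n-m+1$ coordinate axes, the solution of (2) for a single neuron with activation $g_j$ tends to a stable source point from almost every initial point of $L$.

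Then for almost every $\mathbf V=[\mathbf v_1\ldots\mathbf v_m]$, with probability one, there is a number $\Delta$ such that the algorithm (1) started from

$$\mathbf w_1(j)=e^{-\beta_jT_j}\mathbf v_j,\qquad j=1,\ldots,m,\tag{9}$$

converges to a separating matrix whenever $T_j\ge\Delta$ for all $j$ and $|T_j-T_l|\ge\Delta$ for all $j\ne l$.

*Note 3.* The gaps between the $T_j$ cannot be omitted. In case (b) of Proposition 1 with $n=7$, condition 2 holds by Theorem 3 below. Yet if $\mathbf V$ has independent standard Gaussian elements, the probability that (1) converges from $\epsilon\mathbf V$ to $r\mathbf B\mathbf Q$ stays bounded away from zero as $\epsilon\to0$.

### 3.2 The one-unit case

It remains to verify condition 2 of Theorem 2. For one neuron, (2) reads

$$d\mathbf z/dt=E\{\mathbf u\,g(\mathbf z^T\mathbf u)\}-\mathbf zE\{g^2(\mathbf z^T\mathbf u)\}.\tag{10}$$

Call $g$ a *sigmoid* if $g'$ is positive and strictly decreasing on $(0,\infty)$. Examples are (6) and $\tanh(\beta y)$ for every $\beta>0$.

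Consider a source whose density $p$ is even and nonincreasing on $(0,\infty)$. Its Stein kernel [18] is defined, where $p(t)>0$, by

$$\tau(t)=\frac1{p(t)}\int_{|t|}^\infty v\,p(v)\,dv .\tag{11}$$

We call the source *flat* if $\tau$ is nonincreasing in $|t|$ and not almost surely constant. We call it *peaked* if $\tau$ is nondecreasing in $|t|$. The uniform density is flat, with $\tau(t)=(3-t^2)/2$. Densities proportional to $\exp(-|t/a|^b)$ are flat for $b>2$ and peaked for $0<b\le2$.

**Theorem 3.** Let Assumption 1 hold and let $g$ be a sigmoid. Assume that one or more sources are flat with a common density, and that any other sources are peaked. Suppose that, among the flat sources, $|z_l(0)|$ has a unique and nonzero maximum at $l=i$. Then the solution of (10) tends to a stable source point $\pm\alpha\mathbf e_i$.

The two-variable comparison in the proof is of the kind used in [2] for blind equalization and in [13] for sums of uniform variables.

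**Corollary 2.** Let Assumption 1 hold and let the $g_j$ be sigmoids. Assume that at least $m$ sources are flat with a common density, and that any others are peaked. Then for almost every $\mathbf V$, with probability one, the algorithm (1) converges to a separating matrix for all sufficiently small $\epsilon>0$ in each of the following cases:

1. the slopes $\beta_j$ are distinct and $\mathbf W_1=\epsilon\mathbf V$;
2. the neurons are identical and $\mathbf w_1(j)=\epsilon^j\mathbf v_j$.

Indeed, every subspace $L$ in Theorem 2 contains the axis of a flat source, so Theorem 3 applies in $L$. It then suffices to take $T_j=\beta_j^{-1}\log(1/\epsilon)$ in the first case and $T_j=j\beta^{-1}\log(1/\epsilon)$ in the second. In the first case the slopes may be arbitrarily close to each other.

## 4 Conclusions

The nonlinear PCA rule is not globally stable in general, even when each of its neurons would find a source if left alone. Nevertheless it solves the blind separation problem from small random weights in both of the basic situations considered in [15]. With the cubic function, positive kurtosis of the symmetric sources is enough. With hyperbolic tangents and uniform sources, any slopes will do if they are distinct, and identical neurons will do if their initial weights have widely different magnitudes.

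The results are qualitative, as no bounds on $\epsilon_0$ or $\Delta$ are given. They also do not decide whether identical $\tanh$ neurons of arbitrary slope separate uniform sources from almost every initial matrix. By Proposition 1, a proof of that would have to use more than the sigmoidal shape of the function.

## 5 APPENDIX

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $K$ is a constant that may change from line to line. The $j$-th column of the right side of (2) is $f_j(\mathbf Z)$. We put $s=3$ for Theorem 1 and $s=1$ for Theorem 2, so that $g_j(y)=\beta_jy^s+O(y^{s+2})$. A parameter is said to tend to its limit *slowly* when it is chosen by the usual diagonal argument, so that convergence valid for each fixed value is preserved.

### Three lemmas

The first lemma replaces the algorithm by a differential equation whose error in each column is small *relative to that column*. It uses the perturbed state device of stochastic approximation [12]. Let $\mathbf S_k=\mathbf B^T\mathbf W_k$ have columns $\mathbf s_k(j)$, and let $t_k=\mu_1+\dots+\mu_{k-1}$.

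**Lemma 1.** With probability one, for every $R$ there are an index $k_0$ and an integrable function $\omega(t)\ge0$, tending to zero, with the following property. If a run of the algorithm has $|\mathbf S_k|\le R/2$ at some step $k\ge k_0$, then from that step on there is a piecewise linear curve $\mathbf Z(t)$ such that, until $|\mathbf Z|$ first exceeds $R$,

$$|d\mathbf z_j/dt-f_j(\mathbf Z)|\le\omega(t)|\mathbf z_j|^s,\qquad|\mathbf z_j(t_k)-\mathbf s_k(j)|\le\omega(t_k)|\mathbf s_k(j)|.\tag{12}$$

*Proof.* Write $g_j(y)=y^s\tilde g_j(y)$ with $\tilde g_j$ smooth. The increment of $\mathbf s_k(j)$ is $\mu_k\Theta_j(\mathbf S_k,\mathbf u_k)[\mathbf s_k(j)]$, where

$$\Theta_j(\mathbf Z,\mathbf u)[\mathbf v]=(\mathbf u-\mathbf Zg(\mathbf Z^T\mathbf u))\,\tilde g_j(\mathbf z_j^T\mathbf u)\,(\mathbf v^T\mathbf u)^s$$

is a homogeneous polynomial in $\mathbf v$. Regard its coefficients, as functions of $\mathbf Z$, as an element of a Hilbert Sobolev space on the ball $|\mathbf Z|\le4R$, of an order high enough to embed in $C^1$. The norm of $\Theta(\cdot,\mathbf u_k)$ is at most $KU_k$, where $U_k$ is a fixed power of $1+|\mathbf u_k|$.

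The series $\sum k^{1/4}\mu_k(\Theta(\cdot,\mathbf u_k)-E\Theta)$ has independent centered terms with summable variances, so it converges almost surely. Summation by parts gives

$$N_k:=\sum_{l\ge k}\mu_l(\Theta(\cdot,\mathbf u_l)-E\Theta)=O(k^{-1/4}).$$

Almost surely, also, $k^{-1/4}U_k\to0$ and $\sum\mu_kk^{-1/4}U_k<\infty$.

Define $\mathbf z_j(t_k)=\mathbf s_k(j)+N_{k,j}(\mathbf S_k)[\mathbf s_k(j)]$ and interpolate linearly. The increment of $\mathbf z_j$ over $[t_k,t_{k+1}]$ is exactly

$$\mu_kf_j(\mathbf S_k)+N_{k+1,j}(\mathbf S_{k+1})[\mathbf s_{k+1}(j)]-N_{k+1,j}(\mathbf S_k)[\mathbf s_k(j)].$$

The difference of the last two terms is $O(\mu_kk^{-1/4}U_k|\mathbf s_k(j)|^s)$. On the same interval, both $\mathbf z_j(t)-\mathbf s_k(j)$ and $f_j(\mathbf Z(t))-f_j(\mathbf S_k)$ are $O(k^{-1/4}U_k|\mathbf s_k(j)|^s)$. For large $k_0$ these bounds also keep $\mathbf S_k$ and $\mathbf S_{k+1}$ in the ball of radius $4R$ as long as $|\mathbf Z|\le R$. Thus (12) holds with $\omega(t)=Kk^{-1/4}U_k$ on $[t_k,t_{k+1})$. It suffices to consider integer $R$. ∎

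We fix an input sequence for which Lemma 1 holds. The curves constructed below stay in a fixed ball, so we may work with $\mathbf Z(t)$ in place of $\mathbf S_k$.

The second lemma extends the pairwise computation of [15] to blocks. Take equally many sources and neurons, with weight matrix $r\mathbf Q$, where $r>0$ and $\mathbf Q$ is any orthogonal matrix. Call this a *stable block* if

- $G=rB\mathbf Q$ and $H=B\mathbf I$ for a scalar $B$;
- all its neurons have the same value $E\{g'(y_j)\}=C<B$;
- the Jacobian of (2) for the block alone has only eigenvalues with negative real parts.

A stable source point is a stable block of size one, with Jacobian $A_i$.

**Lemma 2.** Let $\mathbf Z$ consist of stable blocks in disjoint rows and columns, covering all columns, with zeros elsewhere. Then $\mathbf Z$ is a stationary point of (2), and all eigenvalues of the Jacobian there have negative real parts.

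*Proof.* Outputs of different blocks are independent and symmetric, which gives stationarity. For a neuron $j$ in a block with constant $C$, and a neuron $l$ in another block, the vector $E\{g'(y_j)g(y_l)\mathbf u\}$ is $C$ times the $l$-th column of $G$. It follows that the linearized equation splits into three kinds of parts.

A perturbation inside a block follows the linearization of that block. An element in an unused row decays at the rate $B-C$ of its column. Finally, take two blocks and distinguish the second by primes. Let $\mathbf X$ be the perturbation in the rows of the first and the columns of the second, and let $\mathbf X'$ be the opposite one. Corresponding elements of $\mathbf Q^T\mathbf X$ and $\mathbf X'^T\mathbf Q'$ obey a linear system with matrix

$$-\begin{pmatrix}B'-C'+r^2BC'&rr'B'C\\ rr'BC'&B-C+r'^2B'C\end{pmatrix}.$$

Since $0\le C<B$ and $0\le C'<B'$, its trace is negative and its determinant is positive. ∎

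Now let the active neurons be assigned stable source points on the axes in $\mathcal U$, as in (7). Let $\boldsymbol\xi$ be the deviation of the active columns from these points, and let $\mathbf D$ be the matrix of dormant columns. By Lemma 2, $\boldsymbol\xi$ can be measured in a Euclidean norm that the linearized equation contracts, and we do so.

The leading term in the equation of a dormant column is $h(\mathbf z)=\beta E\{\tilde{\mathbf u}(\mathbf z^T\mathbf u)^s\}$, with $\beta$ the coefficient of that neuron. Its elements are

$$h_i=\beta\lambda_iz_i\quad(s=1),\qquad h_i=\beta z_i[3\lambda_i(|\mathbf z|^2-z_i^2)+\nu_iz_i^2]\quad(s=3),\tag{13}$$

where $\lambda_i=E\{\tilde u_iu_i\}$ and $\nu_i=E\{\tilde u_iu_i^3\}$. For $i\notin\mathcal U$ we have $\lambda_i=1$ and $\nu_i=3+\kappa_i$. For $i\in\mathcal U$ we have $\lambda_i=1-\alpha_iF_i<1$. While $\boldsymbol\xi$ and $\mathbf D$ are small, Taylor expansion and (12) give, for some $\gamma>0$,

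$$d|\boldsymbol\xi|/dt\le-\gamma|\boldsymbol\xi|+K(|\mathbf D|^2+\omega),\tag{14}$$

$$d\mathbf z_j/dt=h(\mathbf z_j)+O\big((|\boldsymbol\xi|+|\mathbf D|^2+\omega)|\mathbf z_j|^s\big)\qquad(j\text{ dormant}).\tag{15}$$

Single out one dormant column $\mathbf z$, and let $\mathbf D'$ consist of the other dormant columns. If $s=1$, let $L$ be the span of all axes outside $\mathcal U$. If $s=3$, let $L$ be one axis $i\notin\mathcal U$ with $\kappa_i>0$. Write $\mathbf z=\mathbf z'+\mathbf z''$ with $\mathbf z'\in L$ and $\mathbf z''\perp L$. By independence, the set $\{\boldsymbol\xi=0,\ \mathbf z''=0,\ \mathbf D'=0\}$ is invariant under (2), and on it $\mathbf z$ obeys the one-unit equation (10). The third lemma keeps the solution near this set, however long the neuron takes to grow.

**Lemma 3.** There are $\delta,\eta,\theta_0,\gamma>0$ such that the following holds for every $0<\theta\le\theta_0$. On any time interval where $0<|\mathbf z'|\le\delta$, $|\mathbf D'|\le\theta$ and $\omega\le\theta^2$, the inequalities

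$$|\boldsymbol\xi|\le\eta\theta,\qquad|\mathbf z''|\le\theta|\mathbf z'|\tag{16}$$

persist once they hold, and then $d|\mathbf z'|/dt\ge\gamma|\mathbf z'|^s$.

*Proof.* Assume (16), with $\delta,\eta,\theta\le1$. The column $\mathbf z$ enters the equation of an active column $\mathbf z_l$ through the term $-\mathbf zE\{g(\mathbf z^T\mathbf u)g_l(\mathbf z_l^T\mathbf u)\}$. The expectation vanishes when $\boldsymbol\xi=0$ and $\mathbf z''=0$, so this term is $O(\delta\theta)$. On the boundary $|\boldsymbol\xi|=\eta\theta$ we get

$$d|\boldsymbol\xi|/dt\le\theta[-\gamma\eta+K(\delta+\theta)].$$

Next, $d\mathbf z/dt=h(\mathbf z)+\rho(\mathbf z)+O((|\boldsymbol\xi|+\theta^2)|\mathbf z|^s)$, where

$$\rho(\mathbf z)=E\{\tilde{\mathbf u}\,g(\mathbf z^T\mathbf u)\}-\mathbf zE\{g^2(\mathbf z^T\mathbf u)\}-h(\mathbf z).$$

The map $\rho$ takes $L$ into $L$, vanishes at zero, and has a derivative of size $O(|\mathbf z|^{s+1})$. So its component orthogonal to $L$ is $O(|\mathbf z|^{s+1}|\mathbf z''|)$.

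By (13), for small $\theta$ the growth rate of $\mathbf z'$ under $h$ exceeds that of every element of $\mathbf z''$ by at least $\gamma|\mathbf z'|^{s-1}$, after decreasing $\gamma$ if necessary. For $s=1$ this follows from $\lambda_l<1$ on $\mathcal U$, and for $s=3$ from $\kappa_i>0$ and $\lambda_l\le1$. Hence on the boundary $|\mathbf z''|=\theta|\mathbf z'|$,

$$\frac d{dt}\log\frac{|\mathbf z''|}{|\mathbf z'|}\le|\mathbf z'|^{s-1}[-\gamma+K(\delta^2+\eta+\theta)].$$

Choose first $\eta$, and then $\delta$ and $\theta_0$, so small that both brackets are negative. This proves persistence. The same expansion gives $d|\mathbf z'|/dt\ge[\beta-K(\delta^2+\theta)]|\mathbf z'|^s$, which yields the last assertion. ∎

### Proof of Theorem 1

*Step 1: one source.* The function $F_i-\alpha B_i$ is positive for small $\alpha>0$. It is negative for large $\alpha$, because $F_i\le\sqrt{B_i}$ and $B_i$ is positive and nondecreasing in $\alpha$. Its derivative is $A_i$. Put $\varphi=yg'(y)/g(y)\in[1,3]$, evaluated at $y=\alpha u_i$. At any root,

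$$A_i=\alpha^{-1}E\{\varphi\,u_ig\}-2E\{\varphi\,g^2\}-B_i\le3B_i-2B_i-B_i=0 .$$

Equality would require both $\varphi=3$ and $\varphi=1$, so $A_i<0$. The root $\alpha_i$ is therefore unique, and $\alpha_i\mathbf e_i$ attracts the positive half-axis under (10). By condition 3 it is a stable source point if $\kappa_i>0$.

We also need $\nu_i\le0$ for $i\in\mathcal U$. The variable $\tilde u_ig(\alpha_iu_i)$ has mean $F_i-\alpha_iB_i=0$. Since $g(y)/y$ is nondecreasing by (8), this variable changes sign at most once as $|u_i|$ grows, from plus to minus. By (8) again, $u_i^3/g(\alpha_iu_i)$ is nondecreasing in $|u_i|$. The mean of the product, which is $\nu_i$, is therefore nonpositive.

*Step 2: the equation $d\mathbf v/d\sigma=h(\mathbf v)$.* Let $|\mathcal U|<m$. For almost every $\mathbf v$, the numbers $\kappa_lv_l^2$, $l\notin\mathcal U$, have a unique positive maximum, say at $l=i$. Choose $\vartheta\in(0,1)$ such that the others are smaller than $\vartheta\kappa_iv_i^2$. The logarithmic derivative of $|v_l|$ equals $\beta(3|\mathbf v|^2+\kappa_lv_l^2)$ for $l\notin\mathcal U$, and is at most $3\beta|\mathbf v|^2$ for $l\in\mathcal U$. Thus

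$$\frac d{d\sigma}\log|v_l/v_i|\le-\beta(1-\vartheta)\kappa_iv_i^2\qquad(l\ne i).$$

The ratios decrease, so this inequality remains valid. The logarithmic derivative of $|v_i|$ lies between $3\beta v_i^2$ and $Kv_i^2$. Hence the solution blows up at a finite time $T(\mathbf v)$, the integral of $v_i^2$ diverges there, and $\mathbf v/|\mathbf v|\to\pm\mathbf e_i$. Because $T(c\mathbf v)=c^{-2}T(\mathbf v)$, each level set of $T$ has measure zero.

*Step 3: the limiting process.* Start with $\mathcal U$ empty and $\mathbf V^{(0)}=\mathbf B^T\mathbf V$. At stage $q$, let the columns of $\mathbf V^{(q)}$ follow the equation of Step 2 until the first of them blows up, in a direction $\pm\mathbf e_i$. Assign the point $\pm\alpha_i\mathbf e_i$ to that neuron and add $i$ to $\mathcal U$. The values of the other columns at that moment form $\mathbf V^{(q+1)}$.

By Step 2, ties between sources or neurons occur only for a null set of $\mathbf V^{(q)}$. When the winning column is held fixed, the other columns are moved by a diffeomorphism. So, by Fubini's theorem, null sets of $\mathbf V^{(q+1)}$ have null preimages. For almost every $\mathbf V$ the process is therefore well defined through all $m$ stages.

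*Step 4: the algorithm follows the process.* We show by induction that there are times $t^{(q)}\to\infty$ at which

$$\boldsymbol\xi\to0,\qquad\mathbf D/\epsilon\to\mathbf V^{(q)}\qquad(\epsilon\to0).$$

For every fixed $k$ we have $\mathbf S_k/\epsilon\to\mathbf V^{(0)}$. Letting $k\to\infty$ slowly gives the case $q=0$.

Assume the claim for some $q<m$. Let $\mathbf z$ be the winning column, $T$ its blow-up time, and $L$ its axis $i$. Use the slow time $\sigma=\epsilon^2(t-t^{(q)})$. As long as $\mathbf D=O(\epsilon)$, (14) gives $\boldsymbol\xi\to0$ uniformly. By (15) and Gronwall's inequality, $\mathbf D/\epsilon$ converges to the solution of Step 2, uniformly on compact subsets of $[0,T)$. Letting $\sigma\uparrow T$ slowly, we obtain a time $t'$ at which

$$\boldsymbol\xi\to0,\quad|\mathbf z''|/|\mathbf z'|\to0,\quad|\mathbf z'|\to0,\quad|\mathbf z'|/\epsilon\to\infty,\quad\mathbf D'/\epsilon\to\mathbf V^{(q+1)}.$$

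While $\mathbf Z$ is bounded, every column satisfies $|d\mathbf z_j/dt|\le K|\mathbf z_j|^3$. Therefore $\mathbf D'/\epsilon$ changes by $o(1)$ during any further time of length $o(\epsilon^{-2})$.

Lemma 3 now applies with an arbitrarily small $\theta$. It shows that $|\mathbf z'|$ reaches $\delta$ within the time $1/(2\gamma|\mathbf z'(t')|^2)=o(\epsilon^{-2})$. It also shows that the state at this moment tends to $\boldsymbol\xi=0$, $\mathbf z=\pm\delta\mathbf e_i$, $\mathbf D'=0$. The solution of (2) from this limiting state stays in the invariant set, and $\mathbf z\to\pm\alpha_i\mathbf e_i$ along it by Step 1. We use continuous dependence and wait for a further time that tends to infinity slowly. This proves the claim for $q+1$.

For $q=m$ there are no dormant columns. For small $\epsilon$, (14) and $\omega(t)\to0$ give $\boldsymbol\xi(t)\to0$ as $t\to\infty$. By (12), $\mathbf S_k$ has the same limit as $\mathbf Z(t)$. ∎

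### Proof of Theorem 2

There are finitely many orderings of the $T_j$. It thus suffices to consider sequences of initial values (9) with $T_1\to\infty$ and $T_{j+1}-T_j\to\infty$, and to prove convergence for all late members of any such sequence. Limits below are taken along the sequence. The exceptional set of $\mathbf V$ will not depend on it. We keep the inputs fixed, and Fubini's theorem then gives the order of quantifiers in the statement.

Put $\mathbf b_j(t)=e^{-\beta_j(t-T_j)}\mathbf z_j(t)$. We prove by induction on $q$ that, for almost every $\mathbf V$, there are times $t^{(q)}\to\infty$ with the following properties:

- The first $q$ columns at time $t^{(q)}$ tend to stable source points on distinct axes, and $T_{q+1}-t^{(q)}\to\infty$ if $q<m$.
- For $j>q$ we have $\mathbf b_j(t^{(q)})\to\mathbf M_j\mathbf v_j$, where the range of $\mathbf M_j$ is the span $L$ of the unused axes.
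- These source points and the matrices $\mathbf M_j$ depend only on the inputs and on $\mathbf v_1,\ldots,\mathbf v_q$.

*The case $q=0$.* For fixed $k$ we have $e^{\beta_jT_j}\mathbf s_k(j)\to\mathbf P_k\mathbf B^T\mathbf v_j$, where $\mathbf P_k$ is the product of the invertible matrices $\mathbf I+\mu_l\beta_j\mathbf u_l\mathbf u_l^T$, $l<k$. Apply the proof of Lemma 1 to this linear recursion, that is, to $\Theta_j(0,\mathbf u)$. No restriction to a ball is then needed. The curves obtained, after division by $e^{\beta_jt}$, satisfy $|d\mathbf b/dt|\le\omega|\mathbf b|$. Since $\omega$ is integrable, every nonzero curve has a nonzero limit. Thus $e^{-\beta_jt_k}\mathbf P_k\mathbf B^T$ tends to an invertible matrix $\mathbf M_j$. Now let $k\to\infty$ slowly.

*The dormant period.* Assume the claim for some $q<m$. Write $T=T_{q+1}$, $\mathbf z=\mathbf z_{q+1}$, $\beta=\beta_{q+1}$ and $\mathbf v=\mathbf M_{q+1}\mathbf v_{q+1}$. We may assume that $\mathbf v\ne0$. Let $\beta_0=\min_j\beta_j$ and $\mathbf R=\mathrm{diag}(1-\lambda_i)$, a nonnegative matrix with kernel $L$. By (15),

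$$d\mathbf b_j/dt=-\beta_j\mathbf R\mathbf b_j+O\big((|\boldsymbol\xi|+|\mathbf D|^2+\omega)|\mathbf b_j|\big).$$

As long as $t\le T$ and $|\mathbf b_j-\mathbf M_j\mathbf v_j|\le1$ for all $j>q$, we have $|\mathbf D|\le Ke^{-\beta_0(T-t)}$. By (14), both $|\boldsymbol\xi(t)|$ and the integral of $|\boldsymbol\xi|+|\mathbf D|^2+\omega$ over $[t^{(q)},t]$ are then at most $Ke^{-2\beta_0(T-t)}+o(1)$. Also $\mathbf R\mathbf M_j\mathbf v_j=0$. A continuation argument therefore gives, for a large fixed $\sigma_0$,

$$|\mathbf b_j(t)-\mathbf M_j\mathbf v_j|\le Ke^{-2\beta_0(T-t)}+o(1),\qquad t^{(q)}\le t\le T-\sigma_0 .\tag{17}$$

On this interval $0<|\mathbf z'|\le\delta$ if $\sigma_0$ is large, and $\mathbf D'\to0$ uniformly. At its left end, $\boldsymbol\xi\to0$ and $|\mathbf z''|/|\mathbf z'|\to0$. Lemma 3, with arbitrarily small $\theta$, shows that $\boldsymbol\xi\to0$ and $\mathbf z''\to0$ on the whole interval.

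*The growing neuron.* It follows that every subsequential limit $\boldsymbol\zeta(\sigma)$ of the curves $\mathbf z(T+\sigma)$ solves (10) in $L$. By (17), $e^{-\beta\sigma}\boldsymbol\zeta(\sigma)\to\mathbf v$ as $\sigma\to-\infty$.

We use Sternberg's linearization theorem [19] in the following form. If a smooth vector field vanishes at the origin and has Jacobian $\beta\mathbf I$ there, with $\beta>0$, then its solutions near the origin are $\Phi(e^{\beta\sigma}\mathbf w)$, where $\Phi$ is a local diffeomorphism with $\Phi(0)=0$ and $\Phi'(0)=\mathbf I$.

Applied in $L$, this gives $\boldsymbol\zeta(\sigma)=\Phi(e^{\beta\sigma}\mathbf v)$ for very negative $\sigma$, so the limit is unique. Preimages of null sets of $L$ under $\Phi$ and under the surjection $\mathbf M_{q+1}$ are null. By condition 2, for almost every $\mathbf v_{q+1}$ the solution $\boldsymbol\zeta$ tends to a stable source point $\pm\alpha\mathbf e_i\in L$. It does so exponentially fast, by Lemma 2. By continuous dependence, $\mathbf z(T+\sigma)\to\boldsymbol\zeta(\sigma)$, $\boldsymbol\xi\to0$ and $\mathbf D'\to0$ on every bounded interval of $\sigma$.

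*The later neurons.* For $j>q+1$ we have $f_j(\mathbf Z)=\beta_j(\mathbf I-\mathbf ZG(\mathbf Z)^T)\mathbf z_j+O(|\mathbf z_j|^3)$. So every subsequential limit $\mathbf b(\sigma)$ of $\mathbf b_j(T+\sigma)$ satisfies

$$d\mathbf b/d\sigma=-\beta_j[\mathbf R+\boldsymbol\zeta\,G(\boldsymbol\zeta)^T]\mathbf b,\qquad\mathbf b(-\infty)=\mathbf M_j\mathbf v_j,$$

where $G(\boldsymbol\zeta)=E\{\mathbf u\,g_{q+1}(\boldsymbol\zeta^T\mathbf u)\}\in L$. The component $\mathbf b''$ orthogonal to $L$ solves $d\mathbf b''/d\sigma=-\beta_j\mathbf R\mathbf b''$ and is bounded at $-\infty$, so it vanishes. On $L$ the coefficient matrix is integrable at $-\infty$. Hence $\mathbf b(\sigma)=\mathbf Y(\sigma)\mathbf M_j\mathbf v_j$, where $\mathbf Y(\sigma)$ is an invertible map of $L$ determined by $\boldsymbol\zeta$ and $\beta_j$.

At $+\infty$ the coefficient matrix on $L$ is $-\beta_j\alpha F_i\mathbf e_i\mathbf e_i^T$ plus an integrable term. By variation of constants, the transition matrix from $\sigma_1$ to $\sigma$ has a limit as $\sigma\to\infty$, with range contained in $L\cap\mathbf e_i^\perp$. As $\sigma_1\to\infty$, this limit tends to the orthogonal projection onto that subspace. Therefore $\mathbf Y(\infty)$ exists and its range is exactly $L\cap\mathbf e_i^\perp$.

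The claim for $q+1$ follows, with the matrices $\mathbf Y(\infty)\mathbf M_j$ and with $t^{(q+1)}=T+\sigma$, where $\sigma\to\infty$ slowly. For $q=m$ we conclude as in Theorem 1. ∎

### Proof of Theorem 3

Integration by parts gives $E\{u_l\varphi(u_l)\}=E\{\tau_l(u_l)\varphi'(u_l)\}$ for smooth $\varphi$ with bounded derivative. In particular $E\{\tau_l(u_l)\}=1$. Equation (10) thus becomes

$$dz_l/dt=z_l[c_l(\mathbf z)-H(\mathbf z)],\qquad c_l(\mathbf z)=E\{\tau_l(u_l)g'(\mathbf z^T\mathbf u)\}.\tag{18}$$

Put also $c_0(\mathbf z)=E\{g'(\mathbf z^T\mathbf u)\}$.

A sum of independent symmetric unimodal variables is symmetric unimodal, and hence a mixture of uniform variables on intervals $[-a,a]$, $a\ge0$ [5]. For $a>0$, the average of $g'$ over $[y-a,y+a]$ has derivative $[g'(y+a)-g'(y-a)]/2a$, which is negative for $y>0$. Consequently, for any linear combination $w$ of the sources, the function $k(y)=E\{g'(y+w)\}$ is even and strictly decreasing in $|y|$.

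Take $w=\mathbf z^T\mathbf u-z_lu_l$. Then $c_l-c_0$ is the covariance of $\tau_l(u_l)$ and $k(z_lu_l)$, which are monotone functions of $|u_l|$. So $c_l\le c_0$ for a peaked source, and $c_l>c_0$ for a flat source with $z_l\ne0$.

Now let $i$ and $l$ both be flat, with $a=|z_i|>b=|z_l|$, and take $w=\mathbf z^T\mathbf u-z_iu_i-z_lu_l$. Then

$$c_i-c_l=E\{[\tau(u_i)-\tau(u_l)]\,k(au_i+bu_l)\}.$$

Given the unordered pair $\{|u_i|,|u_l|\}=\{p,q\}$ with $p<q$, the conditional expectation is

$$\tfrac14[\tau(p)-\tau(q)]\,[k(ap+bq)+k(ap-bq)-k(aq+bp)-k(aq-bp)].$$

The second bracket is positive, because $aq+bp>ap+bq$ and $aq-bp>|ap-bq|$. The first is nonnegative, and positive with positive probability. Hence $c_i>c_l$.

The norm of the solution stays between two positive constants. Indeed, with $y=\mathbf z^T\mathbf u$, the derivative of $|\mathbf z|^2/2$ is $E\{yg(y)\}-|\mathbf z|^2H$. This is positive for small $\mathbf z\ne0$. It is negative for large $\mathbf z$, since $E\{yg(y)\}\le|\mathbf z|\sqrt H$ and $H$ is bounded away from zero for $|\mathbf z|\ge1$.

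By (18) and the comparisons above, all ratios $|z_l/z_i|$, $l\ne i$, are nonincreasing. The solution therefore stays in a compact set on which every $c_i-c_l$ is positive, and the ratios tend to zero exponentially.

On the $i$-th axis, $c_i$ decreases and $H$ increases strictly with $|z_i|$. Their difference has a single positive zero $\alpha$, and (18) gives $|z_i|\to\alpha$. At this point $F_i=\alpha B_i$,

$$A_i=\alpha\,\frac{d(c_i-H)}{d\alpha}\le-2\alpha E\{u_ig(\alpha u_i)g'(\alpha u_i)\}<0,$$

and $C_i=c_0<c_i=B_i$. These are the conditions (4). ∎

### Proof of Proposition 1

*Linearization.* Any two columns of the matrix (5) share exactly two nonzero rows, and any two rows share exactly two nonzero columns. After renumbering the sources and changing their signs, any two outputs at $\mathbf Z=r\mathbf Q$ are $rw$ and $rw'$, with

$$w=\tfrac12(u_1+u_2+u_3+u_4),\qquad w'=\tfrac12(u_1-u_2+u_5+u_6).$$

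Define $F,B,C,A$ by (3), with $w$ and $r$ in place of $u_i$ and $\alpha$. Exchanging $u_1$ with $u_2$ and negating $u_5,u_6$ preserves $w$ and negates $w'$. Hence $H=B\mathbf I$. Also $G=F\mathbf Q$, by exchangeability. So the ray through $\mathbf Q$ is invariant, and $r\mathbf Q$ is stationary when $F=rB$. Put

$$a_0=B-C,\qquad a_1=\tfrac12E\{g'(rw)(u_1-u_2)^2\}-B,$$

$$b_0=2E\{g'(rw)g(rw')u_5\},\qquad b_1=2E\{g'(rw)g(rw')u_1\}.$$

The same symmetries show that, for $j\ne l$, the expectation $E\{g'(y_j)g(y_l)u_i\}$ equals $b_1Q_{il}$ if $Q_{ij}\ne0$, and $b_0Q_{il}$ if $Q_{ij}=0$.

A perturbation that only rescales the columns is therefore an eigenvector of the Jacobian, with eigenvalue $A$. Consider next a perturbation $\mathbf X$ in which each column is orthogonal to the same column of $\mathbf Q$. Write $\mathbf X=\mathbf X_1+\mathbf X_0$, where $\mathbf X_1$ is supported on the nonzero positions of $\mathbf Q$ and $\mathbf X_0$ on its zeros. Put $\mathbf Y_1=b_1\mathbf X_1$, $\mathbf Y_0=b_0\mathbf X_0$ and $\mathbf Y=\mathbf Y_1+\mathbf Y_0$. Let $\Sigma(\mathbf Y)$ be the symmetric part of $\mathbf Q^T\mathbf Y$. The linearized equation is

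$$d\mathbf X/dt=a_1\mathbf X_1-a_0\mathbf X_0-2r\mathbf Q\,\Sigma(\mathbf Y).$$

It preserves this class of perturbations, because $\Sigma(\mathbf Y)$ has a zero diagonal.

We claim that $r\mathbf Q$ is a stable block if

$$A<0,\qquad a_0,b_0,b_1>0,\qquad a_1\Big(\frac4r+\frac{8b_0}{a_0}\Big)<b_1 .\tag{19}$$

The derivative of $\frac12(b_1|\mathbf X_1|^2+b_0|\mathbf X_0|^2)$ is

$$\frac{a_1}{b_1}|\mathbf Y_1|^2-\Big[\frac{a_0}{b_0}|\mathbf Y_0|^2+2r|\Sigma(\mathbf Y)|^2\Big].$$

We prove below that

$$|\mathbf Y_1|^2\le8|\Sigma(\mathbf Y_1)|^2.\tag{20}$$

Since $|\Sigma(\mathbf Y_1)|\le|\Sigma(\mathbf Y)|+|\mathbf Y_0|$, the Cauchy-Schwarz inequality bounds $|\mathbf Y_1|^2$ by $4/r+8b_0/a_0$ times the square bracket. Under (19) the derivative is thus negative definite, as claimed.

*Proof of (20).* Write the 28 elements of $\mathbf Y_1$ as $Q_{ij}t_{ij}$. The column sums of $\mathbf t$ vanish, and $|\mathbf Y_1|^2=|\mathbf t|^2/4$. Each of the 21 column pairs $j,l$, together with its two shared rows $i,i'$, forms a rectangle. Summing over these rectangles,

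$$32|\Sigma(\mathbf Y_1)|^2=\sum(t_{ij}+t_{il}-t_{i'j}-t_{i'l})^2=3|\mathbf t|^2+\sum_i\Big(\sum_jt_{ij}\Big)^2-\mathbf t^T\boldsymbol\Gamma\mathbf t .$$

Here $\boldsymbol\Gamma$ is the adjacency matrix of the graph that joins opposite corners of rectangles. We have used that each position lies in three rectangles, and each pair of positions in one row or column lies in exactly one.

The graph is the Coxeter graph, and its spectrum can be found directly. Label position $(i,j)$ by its offset $d=j-i\in\{0,1,2,4\}$ and its midpoint $(i+j)/2$, both modulo 7. For $d=1,2,4$, the rows $i$ and $i+d$ share the columns $i+d$ and $i+2d$. So a position with offset $d\ne0$ is joined to the diagonal position with the same midpoint, and to the two positions with offset $d$ whose midpoints differ from its own by $\pm d$.

A Fourier transform in the midpoint gives seven $4\times4$ blocks, indexed by $k=0,\ldots,6$. Their characteristic polynomials are $xP(x)-P'(x)$, where $P(x)=\prod_{d=1,2,4}(x-2\cos(2\pi kd/7))$. For $k=0$ this is $(x-3)(x-2)^2(x+1)$. For $k\ne0$ we have $P(x)=x^3+x^2-2x-1$, which gives $(x-2)(x+1)(x^2+2x-1)$.

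Thus all eigenvalues are at most 2, except for the simple eigenvalue 3 of the constant vector. As $\mathbf t$ is orthogonal to that vector, $32|\Sigma(\mathbf Y_1)|^2\ge|\mathbf t|^2$, which is (20).

*Case (a).* Put $M=E\{w^4\}=3+\kappa/4$. Stationarity means $r^4E\{w^6\}=M$. Then $B=r^2M$, $A=-4B$, $a_0=r^2\kappa/4$ and $a_1=r^2\kappa/2$. Also $b_0>0$, because $g$ is strictly increasing.

Let $m_6=E\{u_i^6\}\to\infty$ with $\kappa$ fixed. Then

$$E\{w^6\}=\frac{m_6}{16}+O(1),\qquad E\{w^2w'^3u_1\}=\frac{m_6}{32}+O(1),\qquad E\{w^2w'^3u_5\}=O(1).$$

Hence $b_1/r\to3M$ and $b_0/r\to0$. After division by $r$, the last condition in (19) becomes $2\kappa<3M$ in the limit. This is $\kappa<36/5$.

*Case (b).* Put $\eta=1/(120\ell^{120})$. On bounded intervals, $g(y)=y-\eta y^{121}+O(\eta^2)$ in the $C^1$ norm. As $\eta\to0$, the equation $F=rB$ has a root $r\to1$, at which $A\to-2$ and $b_0,b_1\to1$. Moreover,

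$$B=1-\eta E\{w^{122}\}+o(\eta),\qquad C=1-121\eta E\{w^{120}\}+o(\eta).$$

We have $w^2\le12$, and $g'\le1$ gives $a_1\le1-B$. Therefore

$$a_0\ge109\,\eta E\{w^{120}\}+o(\eta),\qquad a_1\le12\,\eta E\{w^{120}\}+o(\eta).$$

The left side of the last condition in (19) is at most $96/109+o(1)$, so (19) holds for large $\ell$.

*Larger $n$.* In both cases the source points are stable, by Step 1 of the proof of Theorem 1 and the formula $B_i-C_i=\alpha_i^2\kappa_i$, or by Theorem 3. Write $n=7q+p$ with $0\le p<7$. By Lemma 2, any arrangement of $q$ blocks $r\mathbf Q$ and $p$ source points in disjoint rows and columns is stable. There are at least $(n!)^2/[q!\,(7!)^{2q}(p!)^2]$ such arrangements, while the separating stationary points number $2^nn!$. Stirling's formula gives the stated ratio. ∎

### Proof of Note 3

Take all $T_j$ equal to $T=\log(1/\epsilon)$. With no active neurons, the case $q=0$ and the estimate (17) in the proof of Theorem 2 are unchanged. They hold with a single invertible matrix $\mathbf M$ that depends only on the inputs. Sternberg's theorem, applied to the whole equation (2), gives $\mathbf Z(T+\sigma)\to\Phi(e^\sigma\mathbf M\mathbf V)$ for fixed, very negative $\sigma$.

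The ray through $\mathbf Q$ is invariant, so it contains $\Phi(e^\sigma\mathbf Q)$. Along it $F/r-B$ is strictly decreasing, so the whole ray is attracted to the stable point $r\mathbf Q$. The basin of that point is open. Hence, if $\mathbf M\mathbf V$ is close enough to $\mathbf Q$, continuous dependence and exponential stability give $\mathbf S_k\to r\mathbf Q$ for all small $\epsilon$. For Gaussian $\mathbf V$ this event has positive probability, and Fatou's lemma completes the proof. ∎

## References

[1] G. Basalyga and M. Rattray, "Statistical dynamics of on-line independent component analysis," *J. Machine Learning Research*, **4**, 1393-1410 (2003).

[2] A. Benveniste, M. Goursat, and G. Ruget, "Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications," *IEEE Trans. Automatic Control*, **25**, 385-399 (1980).

[3] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom*, online post (2024).

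[4] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: a deflation approach," *Signal Processing*, **45**, 59-83 (1995).

[5] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications.* Academic Press (1988).

[6] R. Ge, Y. Ren, X. Wang, and M. Zhou, "Understanding deflation process in over-parametrized tensor decomposition," *Advances in Neural Information Processing Systems* (2021).

[7] E. I. Genc, S. Demir, and Z. Dogan, "Learnability and competition in high-dimensional multi-component ICA," arXiv:2605.08552 (2026).

[8] A. Hyvärinen and E. Oja, "One-unit learning rules for independent component analysis," *Advances in Neural Information Processing Systems* (1996).

[9] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431 (2026).

[10] J. Karhunen and J. Joutsensalo, "Representation and separation of signals using nonlinear PCA type learning," *Neural Networks*, **7**, 113-127 (1994).

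[11] D. Kunin, G. L. Marchetti, F. Chen, D. Karkada, J. B. Simon, M. R. DeWeese, S. Ganguli, and N. Miolane, "Alternating gradient flows: a theory of feature learning in two-layer neural networks," *Advances in Neural Information Processing Systems* (2025).

[12] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer (2003).

[13] R. Latała and K. Oleszkiewicz, "A note on sums of independent uniformly distributed random variables," *Colloquium Mathematicum*, **68**, 197-206 (1995).

[14] Z. Li, Y. Luo, and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning," *Proc. Int. Conf. on Learning Representations* (2021).

[15] E. Oja, "The nonlinear PCA learning rule and signal separation - mathematical analysis," Helsinki University of Technology, Report A26 (1995).

[16] E. Oja, H. Ogawa, and J. Wangviwattana, "Learning in nonlinear constrained Hebbian networks," in *Artificial Neural Networks*, eds. T. Kohonen et al., Elsevier, 385-390 (1991).

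[17] S. Pesme and N. Flammarion, "Saddle-to-saddle dynamics in diagonal linear networks," *Advances in Neural Information Processing Systems* (2023).

[18] C. Stein, *Approximate Computation of Expectations.* Institute of Mathematical Statistics (1986).

[19] S. Sternberg, "Local contractions and a theorem of Poincaré," *Amer. J. Math.*, **79**, 809-824 (1957).

[20] J. Town, E. Boursier, B. Lewis, M. Englert, and R. Lazic, "Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias," arXiv:2605.27097 (2026).
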